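# Sketching LTL specifications from logical constraints is undecidable at every fixed Until depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch is a formula of Linear Temporal Logic (LTL) with missing parts. Whether a sketch can be completed consistently with finitely many positive and negative examples is decidable in NP. We study the problem in which the positive and negative infinite words are described by formulas instead. We prove that, for every fixed $k\ge 0$, it is undecidable whether there is a completion that nests the Until operator at most $k$ times. This holds for Until-free sketches with one proposition and one placeholder, which may occur repeatedly, and with all words positive. The case $k=0$ shows that unification with constants is undecidable in the temporal logic of "next" and "finally". For "next" alone, that problem is known to be decidable.

## 1 Introduction

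Specification sketching, introduced by Lutz, Neider and Roy [8], lets an engineer write the part of an LTL formula that she is sure of and leave placeholders for the rest. An algorithm fills the placeholders so that the result accepts given positive executions and rejects given negative ones. For finitely many ultimately periodic executions, the existence of a completion is in NP.

Finitely many executions say little about a requirement, and the authors of [8] propose logical constraints as a next step. Consider their sketch $\mathbf G(p\to{?})$. An engineer may know that *every* execution satisfying $\mathbf G(p\to\mathbf Xq)$ is acceptable and that *every* execution satisfying $\mathbf F(p\land\mathbf G\neg q)$ is not. The completion $\mathbf Fq$ meets both demands. Checking a proposed completion is a validity test, so a completion can be found whenever one exists. The question is whether an algorithm can also report that none exists.

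It is natural to make this task easier by limiting the use of Until. Nested Until operators are hard to read, and scalable learners avoid the operator altogether [13]. Moreover, one can decide whether a given property can be written with at most $k$ nested Until operators [16].

We show that no such limit helps. **For every fixed $k\ge0$, the existence of a completion of Until depth at most $k$ is undecidable** (Theorem 2). In particular, the problem is undecidable when the sketch, the constraints and the completion use only $\mathbf X$, $\mathbf F$, $\mathbf G$ and Boolean connectives. The result concerns infinite words and future operators. The reduction depends on $k$, and we make no claim about completions of unrestricted depth.

The proof rests on two features of an Until-free formula. Far along a word, it behaves like a rule that reads a bounded window. Which rule it follows may, however, depend on the factors that occur infinitely often. The first feature lets a sketch force its placeholders to treat blocks of equal length alike. The second lets a completion select a rule that exposes the shortest block of incorrect length. Together they allow one formula to check arithmetic on unbounded lengths.

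Sections 2 and 3 fix the notation and the problem. Section 4 proves undecidability of an auxiliary problem about bounded windows. Section 5 reduces this problem to sketching at each depth, and Section 6 concludes.

**Related Work.** When all words are positive, our problem is *unification with constants*: placeholders are variables, propositions are constants, and the completed formula must be valid. The closest earlier result is due to van Gool, Marti and Sweering (announced in [6]). They show, using homomorphisms from de Bruijn graphs, that this problem is decidable when $\mathbf X$ is the only temporal operator. Our case $k=0$ shows that adding $\mathbf F$ destroys decidability. Babenyshev and Rybakov [1] construct most general unifiers for LTL without constants. Rybakov [14] considers constants in the setting where unifiers may use Until freely.

Unification is undecidable for modal logics with the universal modality [17] and, as shown recently, for the modal logic K [10]. Those logics are interpreted over branching structures, whereas our models are single words.

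Temporal query checking [2,7] also fills placeholders against sets of executions, but it typically uses propositional formulas, of which there are finitely many up to equivalence. The sketch that consists of a single placeholder gives the separation problem, which is decidable for regular languages and unrestricted LTL [12].

We borrow two techniques. Lemma 1 is the usual arithmetic encoding of counter machines, due to Minsky [9] and Conway [3]. The repetition argument in Lemma 6 is in the spirit of the lower bounds for the Until hierarchy by Etessami and Wilke [5] and Thérien and Wilke [16].

## 2 Preliminaries

**Words.** For a finite set $\mathcal P$ of propositions, let $\Sigma=2^{\mathcal P}$. We write $\varepsilon$ for the empty word and $\alpha[i,\infty)$ for the suffix of $\alpha\in\Sigma^\omega$ that starts at position $i$. Words of the form $uv^\omega$ are *ultimately periodic*.

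**Linear Temporal Logic.** Formulas are built from propositions with Boolean connectives and the operators $\mathbf X,\mathbf F,\mathbf U$. They have the standard semantics on infinite words, and $\mathbf G$ abbreviates $\neg\mathbf F\neg$. Validity is decidable [15].

The *Until depth* of a formula is the nesting depth of $\mathbf U$. The operators $\mathbf X$, $\mathbf F$ and $\mathbf G$ do not count. We write $\mathrm{LTL}_k$ for the formulas of Until depth at most $k$, and call $\mathrm{LTL}_0$ *Until-free*.

A formula is *local* if $\mathbf X$ is its only temporal operator. Its truth depends on a bounded number $L$ of initial letters, so it can be evaluated on words of length $L$. Conversely, every property of the first $L$ letters is expressed by a local formula.

**Aperiodicity.** We use two standard facts.

- For every formula $\varphi$ and all large enough $n$, we have $v^n\beta\models\varphi$ if and only if $v^{n+1}\beta\models\varphi$, for all finite $v$ and infinite $\beta$ [4].
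- If a finite monoid satisfies $v^n=v^{n+1}$ for some $n$ and all $v$, then every element $g$ of its minimal ideal satisfies $gvg=g$ for all $v$ [11].

## 3 Problem Formulation

**Sketches.** A *sketch* is a formula that may contain placeholders in place of subformulas. These are the Type-0 placeholders of [8], and each may occur several times. A *substitution* $s$ maps placeholders to formulas, and $\varphi[s]$ is the result of applying it to the sketch $\varphi$. We call $s$ local, or an $\mathrm{LTL}_k$-substitution, if all its values are of that kind.

**The sketching problem.** We describe the positive and the negative words by formulas $\pi$ and $\nu$.

**Problem 1 (sketch existence at depth $k$).** Given a sketch $\varphi$ and formulas $\pi,\nu$, is there an $\mathrm{LTL}_k$-substitution $s$ such that all models of $\pi$ and no model of $\nu$ satisfy $\varphi[s]$?

We call such an $s$ a *completion*. Every ultimately periodic word is defined by an Until-free formula, so the finite samples of [8] are a special case. Infinite samples bring obstacles that no finite part of them reveals.

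**Example 1.** Let all words be positive, and consider
$$\mathbf G\big({?}\leftrightarrow(q\lor(p\land\mathbf X{?}))\big)\land\mathbf G({?}\to\mathbf Fq).$$
Up to equivalence, the only completion is $p\mathbin{\mathbf U}q$, which has no Until-free equivalent [5]. Yet finitely many ultimately periodic words have only finitely many suffixes. A disjunction of the formulas defining the appropriate suffixes is an Until-free completion for such a sample.

## 4 Exhaustive Tests

We first study a problem that involves only local formulas. A *test* is a pair $(\sigma,\eta)$ of local sketches. A non-empty set $Y\subseteq\Sigma^\omega$ *passes* the test if there is a local substitution $s$ such that all words of $Y$ satisfy $\sigma[s]$ and some word of $Y$ satisfies $\eta[s]$. A finite set of tests is *exhaustive* if every non-empty $Y$ passes at least one of them.

### 4.1 Counter machines as graphs

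A *step* is a partial map on $\mathbb N$ of the form
$$\rho(a+cj)=b+dj\qquad(j\in\mathbb N),$$
where $0\le a<c$ and $0\le b<d$. A list of steps defines the undirected graph on $\mathbb N$ with the edges $\{n,\rho(n)\}$.

**Lemma 1.** *From a deterministic two-counter machine $\mathcal M$ one can compute steps $\rho_0,\dots,\rho_R$ and numbers $n_+,n_-$ with the following properties.*

1. *The step $\rho_0$ is the identity, with $a=b=0$ and $c=d=1$.*
2. *The component of $n_-$ is infinite and does not contain $n_+$.*
3. *The component $K$ of $n_+$ is finite if and only if $\mathcal M$ halts when started with empty counters.*

*Proof.* Add an unreachable state that increments a counter forever, and assign distinct primes $p_e\ge7$ to the states $e$. Encode state $e$ with counter values $x,y$ at time $t$ by $p_e2^x3^y5^t$.

Define a partial map $f$ on the numbers that are divisible by exactly one of the primes $p_e$, where $e$ is not halting. The map executes the instruction of $e$, using divisibility by 2 and 3 for the zero tests, and multiplies by 5. Let $c=6\prod_ep_e$. On each residue class $a$ modulo $c$, the map $f$ is either undefined or multiplication by a positive rational $\lambda$. In the latter case it is the step with $b=\lambda a$ and $d=\lambda c$. Take these steps and the identity. Let $n_+$ and $n_-$ be the primes of the initial state and of the added state.

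Two numbers lie in the same component exactly when their forward orbits under $f$ meet. Each application of $f$ raises the exponent of 5 by one. Hence the orbit of $n_-$ is infinite, and so is that of $n_+$ if $\mathcal M$ does not halt. The two orbits are disjoint.

If $\mathcal M$ halts, the orbit of $n_+$ ends in some $n^*>0$. Every element of $K$ then reaches $n^*$, and the number of applications of $f$ is at most the exponent of 5 in $n^*$. Each number has at most $R$ preimages, so $K$ is finite. ∎

We write $a,b,c,d$ for the parameters of $\rho_\tau$ whenever $\tau$ is clear.

### 4.2 The tests

The propositions are $o$ and, for $0\le\tau\le R$, $\ell_\tau$ and $r_\tau$. The letter $\emptyset$ is *blank*, and all other letters are *separators*. The *gap* of a word is its number of leading blanks. We use the following local formulas:

- $\mathit{blank}$ says that the first letter is blank;
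- $\mathit{gap}_A$, for finite $A\subseteq\mathbb N$, says that the gap lies in $A$;
- $\mathit{gap}_{\ge m}$ says that the gap is at least $m$;
- $\mathrm{Near}_m(\varphi)=\bigvee_{i\le m}(\mathit{gap}_{\{i\}}\land\mathbf X^i\varphi)$ says that the gap is at most $m$ and $\varphi$ holds at the first separator.

A factor $\{\ell_\tau\}\,\emptyset^m\,\{r_\tau\}\,\emptyset^n\,\{o\}$ is meant to assert that $m=\rho_\tau(n)$. The following sketch uses $h$ to carry a truth value across such a factor:
$$
\begin{aligned}
\mathrm{Link}_\tau(x,y,h)={}&\big(\neg\mathit{blank}\to(h\leftrightarrow(r_\tau\land\mathbf Xx))\big)\\
&\land\big(\mathit{blank}\to(h\leftrightarrow\mathbf Xh)\big)\\
&\land\big(\ell_\tau\to\mathbf X(h\leftrightarrow y)\big).
\end{aligned}
$$
Each conjunct equates two expressions that commute with disjunction. This gives the following.

**Observation 1.** *If a word satisfies $\mathrm{Link}_\tau(x_i,y_i,h_i)$ for all $i$ in a finite, possibly empty set, then it satisfies $\mathrm{Link}_\tau(\bigvee_ix_i,\bigvee_iy_i,\bigvee_ih_i)$.*

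A *slice of level $j$* for $\tau$ is a pair of sets of integers
$$A\subseteq[cj,\,c(j+1)),\qquad B\subseteq[dj,\,d(j+1))$$
such that $a+cj\in A$ if and only if $b+dj\in B$. Its *claim* is the local formula
$$\mathrm{Link}_\tau\big(\mathit{gap}_A,\ \mathit{gap}_B,\ \mathrm{Near}_{d(j+1)}(r_\tau\land\mathbf X\mathit{gap}_A)\big).$$
The slices of level $j+1$ are exactly the pairs $(A+c,B+d)$ for the slices $(A,B)$ of level $j$. There are infinitely many claims, and finitely many tests will check them by induction on the level.

*The base test.* Here $\sigma$ is $\mathit{true}$, and $\eta$ says that one of the finitely many claims of level 0 is false.

*The step test for $\tau$.* Its placeholders are $x,y,h,h',h'',\mathit{yes},\mathit{no},\mathit{far}$. Put
$$x^+=\mathit{gap}_{\ge c}\land\mathbf X^cx,\qquad y^+=\mathit{gap}_{\ge d}\land\mathbf X^dy,\qquad \mathit{src}=r_\tau\land\mathbf Xx^+ .$$
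The sketch $\sigma$ is the conjunction of
$$
\begin{aligned}
&\mathrm{Link}_0(x,x,h')\land\mathrm{Link}_0(y,y,h'')\land\mathrm{Link}_\tau(x,y,h), &&(1)\\
&\mathit{yes}\to\big(\mathit{src}\lor(\mathit{blank}\land\mathbf X\mathit{yes})\big), &&(2)\\
&\mathit{no}\to\big(\neg\mathit{src}\land(\mathit{blank}\to\mathbf X\mathit{no})\big), &&(3)\\
&\mathbf X\mathit{far}\to\big((\mathit{blank}\to\mathit{far})\land\neg(\ell_\tau\land\mathbf Xy^+)\big), &&(4)
\end{aligned}
$$
and
$$\eta=(\mathit{yes}\land\mathit{far})\lor\big(\ell_\tau\land\mathbf X(\mathit{yes}\land\neg y^+)\big)\lor\big(\ell_\tau\land\mathbf X(\mathit{no}\land y^+)\big).$$
Informally, $\mathit{yes}$ and $\mathit{no}$ report the value of $\mathit{src}$ at the next separator. The placeholder $\mathit{far}$ promises that $y^+$ fails just after the previous separator, should that separator contain $\ell_\tau$.

*The final test.* Its placeholders are $z,h_0,\dots,h_R$. Here $\eta$ is $\mathit{true}$, and
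$$\sigma=\bigwedge_\tau\mathrm{Link}_\tau(z,z,h_\tau)\land(\mathit{gap}_{\{n_+\}}\to z)\land(\mathit{gap}_{\{n_-\}}\to\neg z).$$

### 4.3 The undecidability result

We first show that a set of words on which some claim fails passes a test.

**Lemma 2.** *If a non-empty set $Y$ passes neither the base test nor a step test, then every word of $Y$ satisfies all claims.*

*Proof.* We use induction on the level, first for $\tau=0$ and then for the other $\tau$. Level 0 follows from the base test. Let $(A,B)$ be a slice of level $j$, and suppose that the claim of $(A+c,B+d)$ fails on some $\beta\in Y$. We show that $Y$ passes the step test for $\tau$.

Substitute for $x,y,h$ the three arguments of the claim of $(A,B)$. By induction, $\mathrm{Link}_\tau(x,y,h)$ holds on $Y$. If $\tau=0$, then $A=B$, and we take $h'=h''=h$. If $\tau\ne0$, the claims of all slices $(\{n\},\{n\})$ for the identity are already established, and Observation 1 provides suitable $h'$ and $h''$. Thus (1) holds on $Y$.

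Now $x^+\equiv\mathit{gap}_{A+c}$ and $y^+\equiv\mathit{gap}_{B+d}$. With $m=d(j+2)$, substitute
$$\mathit{yes}=\mathrm{Near}_{m+1}(\mathit{src}),\qquad\mathit{no}=\mathrm{Near}_m(\neg\mathit{src}),\qquad\mathit{far}=\mathit{gap}_{\ge m+1}.$$
Formulas (2)–(4) become valid. For (4), note that $y^+$ forces a gap below $m$.

The failing claim is $\mathrm{Link}_\tau(x^+,y^+,H)$ with $H=\mathrm{Near}_m(\mathit{src})$. Its first conjunct is valid. If its second conjunct fails on $\beta$, then $\beta$ has gap $m+1$ and $\mathit{src}$ holds at its first separator. Hence $\beta\models\mathit{yes}\land\mathit{far}$.

If the third conjunct fails, then $\beta\models\ell_\tau$, and $\beta[1,\infty)$ satisfies $H\land\neg y^+$ or $\neg H\land y^+$. The former implies $\mathit{yes}\land\neg y^+$. The latter implies $\mathit{no}\land y^+$, because the gap is then below $m$. In all cases $\beta$ satisfies $\eta$. ∎

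**Lemma 3.** *Let $Y$ be non-empty. If $K$ or $Y$ is finite, then $Y$ passes a test.*

*Proof.* By Lemma 2, we may assume that all claims hold on $Y$. Choose $\bar n\ge n_+$ that bounds every element of $K$ occurring as the gap of $\beta[1,\infty)$ for some $\beta\in Y$. Put $z=\mathit{gap}_{K\cap[0,\bar n]}$. The last two conjuncts of the final test are then valid.

Fix $\tau$. Since $K$ is a component, the pair
$$\big(K\cap[cj,c(j+1)),\ K\cap[dj,d(j+1))\big)$$
is a slice for every $j$. Apply Observation 1 to the claims of these slices for $j\le\bar n$. We obtain a local $h_\tau$ such that $\mathrm{Link}_\tau(\mathit{gap}_A,\mathit{gap}_B,h_\tau)$ holds on $Y$, where $A$ and $B$ both lie between $K\cap[0,\bar n]$ and $K$.

On a word $\beta$, the first two arguments of $\mathrm{Link}_\tau$ are evaluated only at $\beta[1,\infty)$. For $\beta\in Y$, the formulas $\mathit{gap}_A$, $\mathit{gap}_B$ and $z$ agree there. So $Y$ passes the final test. ∎

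For the converse, we consider words whose arithmetic is correct. A word is *faithful* if it has infinitely many separators, each of its letters contains at most one of the propositions $r_\tau$, and the following hold for all $\tau$.

- **(F1)** For each suffix $\emptyset^me\beta$ with $r_\tau\in e$, the gap $n$ of $\beta$ lies in the domain of $\rho_\tau$, and $m\le\rho_\tau(n)$.
- **(F2)** For each suffix $e'\emptyset^me\beta$ with $\ell_\tau\in e'$ and $e$ a separator, we have $r_\tau\in e$ and $m=\rho_\tau(n)$, where $n$ is the gap of $\beta$.

Suffixes of faithful words are faithful, and so is $\emptyset^n\{o\}^\omega$ for every $n$.

**Lemma 4.** *If $K$ is infinite, then the set of all faithful words passes no test.*

*Proof.* We begin with the effect of links. Let $\beta$ be faithful, with a gap $n$ in the domain of $\rho_\tau$. Then $\{\ell_\tau\}\emptyset^{\rho_\tau(n)}\{r_\tau\}\beta$ is faithful. Suppose that $\mathrm{Link}_\tau(x,y,h)$ holds on all faithful words, for local formulas $x,y,h$. Following $h$ along the new prefix gives
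$$\beta\models x\iff\emptyset^{\rho_\tau(n)}\{r_\tau\}\beta\models y.\tag{5}$$

Take $\tau=0$ and $y=x$, and iterate. Then $x$ has the same value on $\beta$ and on $(\emptyset^n\{r_0\})^i\beta$ for all $i$. As $x$ is local, for large $i$ this value does not depend on $\beta$. So *if $\mathrm{Link}_0(x,x,h)$ holds on all faithful words, then the value of $x$ on a faithful word depends only on its gap $n$.* We denote this value by $x(n)$. If $x$ and $y$ both have this property, (5) becomes
$$x(n)=y(\rho_\tau(n)).\tag{6}$$

*The base test.* Let $(A,B)$ be a slice of level 0. Suppose that $r_\tau\land\mathbf X\mathit{gap}_A$ holds at the first separator of a faithful word. By (F1), the gap after this separator is $a$, and at most $b<d$ blanks precede it. The bound in $\mathrm{Near}_d$ is therefore immaterial on faithful words, and the first two conjuncts of the claim hold. The third follows from (F2), since $a+cj\in A$ if and only if $b+dj\in B$ for every $j$. Hence no faithful word satisfies $\eta$.

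*A step test.* Suppose that a local substitution makes $\sigma$ true on all faithful words. By (1), the values of $x$ and $y$ depend only on the gap, and so do those of $x^+$ and $y^+$. Moreover,
$$x^+(a+cj)=y^+(b+dj)\quad\text{for all }j.$$
Indeed, for $j=0$ both sides are false, and for $j\ge1$ this is (6) at $a+c(j-1)$. With (F2), we obtain for every faithful word $e'\emptyset^me\beta$ with $\ell_\tau\in e'$ and $e$ a separator:
$$\emptyset^me\beta\models y^+\iff e\beta\models\mathit{src}.\tag{7}$$

By (2) and (3), on a faithful word $\mathit{yes}$ implies $\mathit{src}$ at the first separator, and $\mathit{no}$ implies $\neg\mathit{src}$ there. So (7) excludes the last two disjuncts of $\eta$.

Now suppose that a faithful word $\emptyset^ie\beta$, with $e$ a separator, satisfies $\mathit{yes}\land\mathit{far}$. Then $e\beta\models\mathit{src}$, so $r_\tau\in e$. Let $n$ be the gap of $\beta$ and $m=\rho_\tau(n)$. By (F1) we have $m\ge i$, and the word $\{\ell_\tau\}\emptyset^me\beta$ is faithful. Formula (4), applied to its suffixes, propagates $\mathit{far}$ to $\emptyset^me\beta$. Applied to the whole word, it then gives $\emptyset^me\beta\not\models y^+$. This contradicts (7).

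*The final test.* If a local substitution makes $\sigma$ true on all faithful words, then $z(n)$ is well defined. By (6), it is constant on components. It is true on the component of $n_+$ and false on that of $n_-$, and both are infinite. But a local formula has the same value on all words with a large enough gap, a contradiction. ∎

Lemmas 1, 3 and 4 combine into the following result.

**Theorem 1.** *From a two-counter machine $\mathcal M$ one can compute a finite set of tests that is exhaustive if and only if $\mathcal M$ halts from empty counters. In either case, every finite non-empty set of words passes one of the tests.*

## 5 From Tests to Sketches

### 5.1 The sketch

Fix $k\ge0$ and a finite set $\mathcal T$ of tests with propositions $\mathcal P$ and placeholders $\Pi$. We keep the notation $\Sigma=2^{\mathcal P}$ and add new propositions $\mathit{on},t_1,\dots,t_k$. For each $x\in\Pi$, we add placeholders $x_1,\dots,x_k$ and put $x_0=x$. Let
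$$\mathrm{Def}(x,j)=\mathbf G\Big(x_j\leftrightarrow\big((t_j\land\mathbf Xx_{j-1})\lor(\neg t_j\land\mathbf Xx_j)\big)\Big)\land\mathbf G(x_j\to\mathbf Ft_j).$$
A substitution $s$ makes $\mathrm{Def}(x,j)$ valid exactly when
$$s(x_j)\equiv\neg t_j\mathbin{\mathbf U}\big(t_j\land\mathbf Xs(x_{j-1})\big).\tag{8}$$
These conditions are designed to use up all $k$ levels of Until. Our Until-free sketch is
$$\Theta=\Big(\mathbf{FG}\neg\mathit{on}\ \lor\bigvee_{(\sigma,\eta)\in\mathcal T}\big(\mathbf{FG}(\mathit{on}\to\mathbf X\sigma)\land\mathbf{GF}(\mathit{on}\land\mathbf X\eta)\big)\Big)\land\bigwedge_{x\in\Pi,\ 1\le j\le k}\mathrm{Def}(x,j).$$

**Lemma 5.** *If $\mathcal T$ is exhaustive, then some $\mathrm{LTL}_k$-substitution makes $\Theta$ valid. If every finite non-empty set passes a test, then for any finitely many ultimately periodic words some $\mathrm{LTL}_k$-substitution makes $\Theta$ true on all of them.*

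*Proof.* Call a non-empty set $Z\subseteq\Sigma^L$ *settled* if there are a test $(\sigma,\eta)$ and a local substitution $s_Z$ such that

- $\sigma[s_Z]$ and $\eta[s_Z]$ depend only on the first $L$ letters, and
- all words of $Z$ satisfy $\sigma[s_Z]$, and some word of $Z$ satisfies $\eta[s_Z]$.

For a given $L$, let $\theta_Z$ say that $Z$ is exactly the set of words in $\Sigma^L$ that occur infinitely often directly after $\mathit{on}$, ignoring the new propositions. This is a Boolean combination of formulas $\mathbf{GF}\varphi$ with $\varphi$ local, so its value is the same at all positions of a word. For $x\in\Pi$, put
$$s(x)=\bigvee_{Z\subseteq\Sigma^L\text{ settled}}\big(\theta_Z\land s_Z(x)\big),$$
and define $s(x_j)$ by (8). This is an $\mathrm{LTL}_k$-substitution.

The formula $\Theta[s]$ holds on words with finitely many occurrences of $\mathit{on}$. It also holds on each word that satisfies $\theta_Z$ for a settled $Z$. On such a word, $s$ agrees with $s_Z$ on $\Pi$ at every position, and almost all occurrences of $\mathit{on}$ are followed by a word of $Z$.

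For the first statement, it remains to find an $L$ for which all non-empty sets are settled. If the set of prefixes of length $L-1$ of $Z$ is settled, then so is $Z$. The unsettled sets thus form a finitely branching tree. If this tree is infinite, König's lemma gives a branch $Z_0,Z_1,\dots$. Let $Y$ consist of the infinite words whose prefix of length $L$ lies in $Z_L$ for every $L$. Then $Z_L$ is exactly the set of prefixes of length $L$ of $Y$. Since $Y$ passes a test, $Z_L$ is settled for large $L$, a contradiction.

For the second statement, note that in an ultimately periodic word only finitely many distinct suffixes follow $\mathit{on}$ infinitely often. If there are any, their projections to $\Sigma^\omega$ form a set that passes a test. Its set of prefixes of length $L$ is therefore settled for all large $L$. Choose $L$ large enough for all the given words. ∎

### 5.2 Completions are local in a suitable context

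For the converse, fix an $\mathrm{LTL}_k$-substitution $s$ that makes $\Theta$ valid. In all formulas $s(x_j)$, push $\mathbf X$ down to the propositions. This preserves the Until depth. Choose $M\ge1$ larger than every $i$ for which some $\mathbf X^ip$ occurs.

The *type* of an infinite word consists of its first $M$ letters and its truth values for all $\mathbf F$- and $\mathbf U$-subformulas of these formulas. We write $\delta\approx\delta'$ for equality of types. There are finitely many types, and the type of a word determines its value for each $s(x_j)$.

The type of $e\delta$ is determined by the letter $e$ and the type of $\delta$. So finite words act on types by prefixing, and we write $v\sim v'$ if $v$ and $v'$ act alike. By aperiodicity, there is $n\ge1$ with $v^n\sim v^{n+1}$ for all $v$.

**Lemma 6.** *There is a finite word $\gamma$, not containing $\mathit{on}$, with the following property. For all infinite words $\beta$, all $x\in\Pi$, and all $u,u'\in\Sigma^*$ of length at least $M$ with the same first $M$ letters,*
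$$u\gamma\beta\models s(x)\iff u'\gamma\beta\models s(x).$$

*Proof.* We define monoids of words $W_0\subseteq\dots\subseteq W_k$ together with words $g_j\in W_j$. Below, $z_j$ is a word of $W_j$ whose action lies in the minimal ideal of the monoid of actions of $W_j$. Put $g_{-1}=\varepsilon$, $W_0=\Sigma^*$ and $g_0=\emptyset^Mz_0$. For $1\le j\le k$, let
$$T_j=g_{j-1}\{t_j\}g_{j-2},$$
let $W_j$ be generated by $W_{j-1}$ and $T_j$, and put $g_j=T_j^nz_j$. The action of $g_j$ lies in the same minimal ideal as that of $z_j$. Hence
$$g_jvg_j\sim g_j\qquad(v\in W_j).\tag{9}$$

Let $\gamma=g_k$, fix $\beta$, and put $\delta=\gamma\beta$. The word $\delta$ begins with every $g_j$ and every $T_j^n$. Therefore
$$g_jv\delta\approx\delta\quad(v\in W_j)\qquad\text{and}\qquad T_j\delta\approx\delta.\tag{10}$$

Prefixing preserves the truth of a formula $\mathbf F\varphi$. Since $g_kv\delta\approx\delta$, each $\mathbf F$-subformula has the same value on $\delta$ as on $v'\delta$, for every suffix $v'$ of every $v\in W_k$.

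For $v,v'\in W_k$, write $v\delta\equiv_iv'\delta$ if the two words have the same first $M$ letters and agree on all $\mathbf U$-subformulas of Until depth at most $i$. On these words, $\equiv_k$ coincides with $\approx$. Suppose that $v\delta\equiv_iv'\delta$ and $w\in W_k$. As the $\mathbf F$-subformulas are constant, induction from right to left shows that $wv\delta$ and $wv'\delta$ agree, at every position of $w$, on all subformulas of Until depth at most $i$. In particular, $wv\delta\equiv_iwv'\delta$.

*Claim A. Let $1\le i\le j\le k$ and $v,v'\in W_{j-1}$. If $v\delta\equiv_{i-1}v'\delta$ and $T_jv\delta\equiv_{i-1}\delta$, then $T_jv\delta\equiv_iT_jv'\delta$.*

Let $w=g_{j-1}v'g_{j-1}vT_j$. By (9), we have $w\sim T_j$, so we may compare $wv\delta$ with $wv'\delta$. These words are $\equiv_{i-1}$-equivalent. Consider a subformula $\varphi\mathbin{\mathbf U}\psi$ of Until depth $i$, and call a position *decisive* if $\psi\lor\neg\varphi$ holds there. At a decisive position, $\varphi\mathbin{\mathbf U}\psi$ has the value of $\psi$. At any other position, it has the same value as at the next one.

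Within $w$, the two words have the same decisive positions and the same values of $\psi$. If $w$ contains a decisive position, they therefore agree on $\varphi\mathbin{\mathbf U}\psi$.

Suppose that it contains none. In $wv\delta$, the copy of $v$ inside $w$ is followed by $T_jv\delta\equiv_{i-1}\delta$. The copy of $v'$ is followed by
$$g_{j-1}vT_jv\delta\equiv_{i-1}g_{j-1}v\delta\approx\delta.$$
It follows that neither $v$ in $v\delta$ nor $v'$ in $v'\delta$ contains a decisive position. So $wv\delta$ and $wv'\delta$ both inherit the value of $\varphi\mathbin{\mathbf U}\psi$ from $\delta$. This proves Claim A.

*Claim B. For $1\le j\le k$ and $w\in W_j$, we have $g_{j-1}w\delta\equiv_{j-1}\delta$.*

For $j=1$, both words begin with $\emptyset^M$. Let $j\ge2$ and $v\in W_{j-1}$. By induction, $g_{j-2}v\delta\equiv_{j-2}\delta$, and hence
$$T_jg_{j-2}v\delta\equiv_{j-2}T_j\delta\approx\delta.$$
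Apply Claim A with $i=j-1$ to the words $g_{j-2}v$ and $\varepsilon$. As $T_jg_{j-2}\sim T_j$, this gives $T_jv\delta\equiv_{j-1}\delta$.

Now write $w=v_0T_jv_1\cdots T_jv_m$ with $v_0,\dots,v_m\in W_{j-1}$. Removing the factors $T_jv_m,\dots,T_jv_1$ one at a time yields $g_{j-1}w\delta\equiv_{j-1}g_{j-1}v_0\delta\approx\delta$. This proves Claim B.

Let $u,u'$ be as in the statement, so that $u\delta\equiv_0u'\delta$. Since $g_{j-1}T_j\sim T_j$, Claim B gives $T_jv\delta\equiv_{j-1}\delta$ for all $v\in W_{j-1}$. We can thus apply Claim A with $i=j$ for $j=1,\dots,k$ in turn, and obtain
$$T_k\cdots T_1u\delta\ \approx\ T_k\cdots T_1u'\delta.$$
In particular, these two words agree on $s(x_k)$.

Finally, evaluate $s(x_k)$ by (8). The word $g_j$ contains no $t_i$ with $i>j$. So the evaluation jumps to the letter $\{t_k\}$ displayed in the definition of $T_k$, then to the letter $\{t_{k-1}\}$ displayed in $T_{k-1}$, and so on. The letter $\{t_1\}$ is the last letter of $T_1$. Hence the two values are those of $s(x)$ on $u\delta$ and on $u'\delta$. ∎

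**Lemma 7.** *If some $\mathrm{LTL}_k$-substitution makes $\Theta$ valid, then $\mathcal T$ is exhaustive.*

*Proof.* Let $s$, $M$ and $\gamma$ be as above. For an infinite word $\beta$ and $x\in\Pi$, let $s_\beta(x)$ be the local formula over $\mathcal P$ that holds on $u\in\Sigma^M$ exactly when $u\gamma\beta\models s(x)$. The substitution $s_\beta$ depends only on the type of $\beta$.

Let $L$ be $M$ plus the largest nesting depth of $\mathbf X$ in $\mathcal T$. By Lemma 6, for every $u\in\Sigma^L$ and each of the two sketches $\chi$ of any test,
$$u\gamma\beta\models\chi[s]\iff u\models\chi[s_\beta].\tag{11}$$

Let $Y\subseteq\Sigma^\omega$ be non-empty, and let $Z$ be its set of prefixes of length $L$. Call the words $\{\mathit{on}\}u\gamma$ with $u\in Z$ *blocks*. Let $\alpha$ be an infinite concatenation of blocks in which every finite sequence of blocks occurs infinitely often. Since $\alpha\models\Theta[s]$, there is a test $(\sigma,\eta)$ with
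$$\alpha\models\mathbf{FG}(\mathit{on}\to\mathbf X\sigma[s])\land\mathbf{GF}(\mathit{on}\land\mathbf X\eta[s]).\tag{12}$$

Consider the finite automaton whose states are the types and which reads blocks from right to left. There is a sequence of blocks that, from every state, leads into a bottom strongly connected component and then traverses all transitions of that component. To build it, treat the starting states one after another. This sequence occurs infinitely often in $\alpha$. Consequently, the suffixes of $\alpha$ at block boundaries all have their types in one bottom component, and each transition of this component is used infinitely often.

By (12), $\alpha$ has a suffix $\{\mathit{on}\}u\gamma\beta$ with $u\in Z$ and $u\gamma\beta\models\eta[s]$. For every $u'\in Z$, the block $\{\mathit{on}\}u'\gamma$ occurs infinitely often in front of a suffix with the type of $\beta$. By (11) and (12), $u'\models\sigma[s_\beta]$. Also $u\models\eta[s_\beta]$ by (11). So $Y$ passes $(\sigma,\eta)$. ∎

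### 5.3 One placeholder and one proposition

**Lemma 8.** *From an Until-free sketch $\Theta$ one can compute an Until-free sketch $\Theta'$ with one placeholder and one proposition such that, for every $k$, some $\mathrm{LTL}_k$-substitution makes $\Theta$ valid if and only if some $\mathrm{LTL}_k$-substitution makes $\Theta'$ valid. Completability on all finite sets of positive ultimately periodic words also carries over from $\Theta$ to $\Theta'$.*

*Proof.* Let $\Theta$ have propositions $p_1,\dots,p_n$ and placeholders $?_0,\dots,?_{m-1}$, where $m\ge1$. Encode a letter with truth values $e_1,\dots,e_n$ by the bit string
$$0^m\,110\,e_10\,e_20\cdots e_n0$$
of length $B=m+3+2n$, read as a word over one proposition $p$. Let $\hat\alpha$ be the encoding of $\alpha$.

In $\hat\alpha$, the factor $11$ starts exactly at offset $m$ of each code. So, for $j<m$, the formula $\mathit{at}_j=\mathbf X^{m-j}(p\land\mathbf Xp)$ holds exactly at offset $j$. If the local formula $C$ says that the next $B$ bits form a code, then $E=C\land\mathbf G(C\to\mathbf X^BC)$ defines the set of encodings.

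For $j<m$, define a translation $\mathrm{tr}_j$ that commutes with the Boolean connectives and satisfies
$$
\begin{aligned}
\mathrm{tr}_j(p_i)&=\mathbf X^{m+1+2i-j}p,&\mathrm{tr}_j(\mathbf F\varphi)&=\mathbf F(\mathit{at}_j\land\mathrm{tr}_j\varphi),\\
\mathrm{tr}_j(\mathbf X\varphi)&=\mathbf X^B\mathrm{tr}_j\varphi,&\mathrm{tr}_j(\varphi\mathbin{\mathbf U}\psi)&=(\mathit{at}_j\to\mathrm{tr}_j\varphi)\mathbin{\mathbf U}(\mathit{at}_j\land\mathrm{tr}_j\psi).
\end{aligned}
$$
Then $\alpha\models\varphi$ if and only if $\hat\alpha[j,\infty)\models\mathrm{tr}_j\varphi$. Put $\mathrm{tr}_0(?_j)=\mathbf X^j{?}$ and $\Theta'=E\to\mathrm{tr}_0\Theta$.

If $\alpha\models\Theta[s]$, then substituting $\bigvee_j(\mathit{at}_j\land\mathrm{tr}_js(?_j))$ for $?$ makes $\Theta'$ true on $\hat\alpha$. Words that are not encodings satisfy $\Theta'$ trivially. This gives one direction. It also gives the last statement, since $\alpha$ is ultimately periodic whenever $\hat\alpha$ is.

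Conversely, for each formula $\chi$ over $p$ and each $j<B$, there is a formula $\chi^j$ of no greater Until depth such that $\alpha\models\chi^j$ if and only if $\hat\alpha[j,\infty)\models\chi$. We construct it by induction. The formula $p^j$ is a constant or some $p_i$, and the Boolean cases are clear. The formula $(\mathbf X\varphi)^j$ is $\varphi^{j+1}$ if $j<B-1$, and $\mathbf X\varphi^0$ otherwise. With all indices below $B$, put
$$(\mathbf F\varphi)^j=\bigvee_{i\ge j}\varphi^i\lor\mathbf{XF}\bigvee_i\varphi^i,\qquad(\varphi\mathbin{\mathbf U}\psi)^j=S_j\lor\big(A_j\land\mathbf X(A_0\mathbin{\mathbf U}S_0)\big),$$
where $A_j=\bigwedge_{i\ge j}\varphi^i$ and $S_j=\bigvee_{i\ge j}(\psi^i\land\bigwedge_{j\le l<i}\varphi^l)$. If $\chi$ makes $\Theta'$ valid, then the substitution $?_j\mapsto\chi^j$ makes $\Theta$ valid. ∎

Problem 1 is recursively enumerable, since one can enumerate substitutions and test validity. The halting problem for two-counter machines started with empty counters is complete for the recursively enumerable sets [9]. Theorem 1 and Lemmas 5, 7 and 8 therefore give our main result.

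**Theorem 2.** *For every $k\ge0$, sketch existence at depth $k$ is complete for the recursively enumerable sets, and hence undecidable. Hardness holds even for instances with all of the following properties.*

1. *The sketch is Until-free and has one proposition and one placeholder, which may occur repeatedly.*
2. *All words are positive, that is, $\pi=\mathit{true}$ and $\nu=\mathit{false}$.*
3. *Every finite set of positive ultimately periodic words admits a completion in $\mathrm{LTL}_k$.*

For $k=0$, this is a statement about unification. Recall that the rule $\varphi/\mathit{false}$ is admissible exactly when $\varphi$ has no unifier.

**Corollary 1.** *In the temporal logic of $\mathbf X$ and $\mathbf F$ over infinite words, unification with constants and admissibility of rules with constants are undecidable. One variable and one constant suffice.*

Theorem 2 also limits the two obvious ways of extending algorithms for finite samples. One is to search for completions of increasing size. The other is to add counterexamples to a finite sample until a completion is valid or the sample admits none.

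**Corollary 2.** *For each fixed $k$, no computable function of the instance bounds the size of a smallest $\mathrm{LTL}_k$-completion. Moreover, on the negative instances constructed for Theorem 2, a loop that alternates between $\mathrm{LTL}_k$-completion of a finite sample and the addition of an ultimately periodic counterexample never stops.*

*Proof.* A computable bound would decide Problem 1. In the loop, every finite sample admits a completion by item 3 of Theorem 2. No completion is valid, so each has an ultimately periodic counterexample. ∎

## 6 Conclusion and Future Work

Replacing finitely many examples by logical constraints takes sketch existence from NP to undecidability, at every fixed Until depth. The operators $\mathbf X$ and $\mathbf F$ already suffice for this, whereas $\mathbf X$ alone gives a decidable unification problem [6].

Our sketches use their placeholder many times, and they rely on conditions of the form "infinitely often". It would be useful to know what happens for Until-free completions over finite words, and which syntactic restrictions on the occurrences of placeholders restore decidability.
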